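# Approximating Normalized Modularity in Weakly Clusterable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łącki, Mirrokni and Sohler approximate normalized modularity within a constant factor, provided that the optimum exceeds a large constant. We ask how the best achievable ratio depends on this assumption. On simple graphs with optimum at least $\mu$, for a small constant $\mu>0$, the answer is $\sqrt\mu$ up to logarithmic factors. A clustering of value $\Omega(\mu^{3/2})$ can be found in polynomial time, and the exponent $3/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

Many clustering objectives measure how far a partition improves on a null model. They are difficult to approximate because they are differences: a good approximation of the first term may say nothing once the second is subtracted.

Normalized modularity [Bol11, YD10] is such an objective. It equals the normalized association [SM00] minus one. Łącki, Mirrokni and Sohler [LMS22] gave a constant approximation for normalized association. They deduced one for normalized modularity on graphs that have a $k$-clustering of normalized cut at most $k-T$, where $T$ is a large constant.

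A single cluster satisfies this condition with $T=1$, so the weakest meaningful assumption is $T=1+\mu$ for small $\mu>0$. In this paper we ask what can be achieved under it. We show that every fixed $\mu>0$ suffices for a constant approximation. We also show that the constant must deteriorate as $\mu\to0$, and we determine the rate.

### 1.1 Objective Definition

Let $G=(V,E)$ be a simple graph on $n$ vertices, none of them isolated. Write $d_v$ for the degree of $v$, and put
$$M=2|E|,\qquad \pi_v=d_v/M,\qquad \omega_v=d_v/\sqrt M .$$
These weights extend additively to sets. Let $a(S,S')$ be the number of adjacent ordered pairs in $S\times S'$, divided by $M$.

**Definition 1.** For $C\subseteq V$ let $q(C)=a(C,C)/\pi(C)$, with $q(\emptyset)=0$, and let $g(C)=q(C)-\pi(C)$. The *normalized modularity* of a partition $\mathcal C$ of $V$ is
$$\mathrm{NMod}(\mathcal C)=\sum_{C\in\mathcal C}g(C)=\sum_{C\in\mathcal C}q(C)-1 .$$
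Its maximum over all partitions is denoted by $\mathrm{Opt}$.

Other conventions differ by a scaling factor, which does not affect ratios. A $k$-clustering has $\mathrm{NMod}=k-1-\mathrm{NCut}$. Thus the condition above with $T=1+\mu$ says exactly that $\mathrm{Opt}\ge\mu$.

### 1.2 Our Results

**Theorem 1.** *There is a randomized algorithm which, given $\mu\in(0,1]$ and a simple graph with $\mathrm{Opt}\ge\mu$, computes a clustering $\mathcal C$ with*
$$\mathbb E[\mathrm{NMod}(\mathcal C)]\ge c\cdot\min\{\mathrm{Opt},\mathrm{Opt}^{3/2}\},$$
*where $c>0$ is an absolute constant. It runs in time $2^{\mathrm{poly}(1/\mu)}+n^{O(1/\mu^2)}$.*

**Theorem 2.** *For every sufficiently small constant $\mu>0$, it is NP-hard under randomized reductions to distinguish $\mathrm{Opt}\ge\mu$ from $\mathrm{Opt}=O(\mu^{3/2}\log^{7/2}(1/\mu))$. This holds for simple graphs of minimum degree at least $2n/3$.*

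Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio under the promise $\mathrm{Opt}\ge\mu$ is $\tilde\Theta(\sqrt\mu)$. The restriction to unweighted graphs is necessary.

**Theorem 3.** *With edge weights, and for every sufficiently small constant $\mu>0$, it is NP-hard under randomized reductions to distinguish $\mathrm{Opt}\ge\mu$ from $\mathrm{Opt}=O(\mu^2\log^3(1/\mu))$.*

**Normalized associations.** An $\alpha$-approximation for normalized association guarantees positive normalized modularity only when $\mathrm{Opt}>1/\alpha-1$. In [LMS22], $\alpha=1/168$. We know of no earlier guarantee that covers every positive constant optimum. Our first step uses stars of bounded volume, an idea from [LMS22]. The objective has also been studied under the name null-adjusted persistence, using heuristics and integer programming [ABBG26].

**Modularity.** Ordinary modularity has no multiplicative approximation unless $\mathrm P=\mathrm{NP}$ [DLT15]. That hardness comes from optima close to zero, whereas both thresholds in Theorem 2 are independent of $n$. Guarantees expressed through the advantage over a trivial solution are familiar from Max-Cut, where advantage $\mu$ yields $\Omega(\mu/\log(1/\mu))$ [CW04].

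**Packing problems.** We use a linear program with one variable per cluster, as in correlation clustering [CCL+24]. We round it by sampling and alteration, in the spirit of contention resolution [CVZ14]. Our hardness proof starts from [AKS11, BK22]. It follows Guruswami and Lee [GL15] in raising the girth by random matchings and in encoding independent sets as cycle packings. The new step there is a dense graph whose normalized modularity counts disjoint short cycles.

## 2 Basic Properties of the Objective

Our solutions often consist of several small clusters and one large remainder.

**Lemma 1.** *Let $\mathcal P$ be a family of disjoint clusters with union $U$. Adding $V\setminus U$ gives a clustering of value at least $\sum_{C\in\mathcal P}q(C)-2\pi(U)$. Moreover, if $U\ne V$, then*
$$g(V\setminus U)=\frac{a(U,U)-\pi(U)^2}{1-\pi(U)}.$$

*Proof.* Use $a(V\setminus U,V\setminus U)=1-2\pi(U)+a(U,U)$ and $q(S)\ge a(S,S)$. ∎

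We also evaluate $a,q,g$ in subgraphs of $G$, **always keeping the original $d,\pi,\omega$ and $M$**. This can only decrease them. The next lemma holds in any subgraph.

**Lemma 2.** *Let $C$ be a random set such that $\mathbb E[\pi(C)\mid u,v\in C]\le z$ for every edge $uv$ that can lie in $C$. Then $\mathbb E\,q(C)\ge\mathbb E\,a(C,C)/z$.*

*Proof.* Expand $q(C)$ over edges and apply Jensen's inequality to $1/\pi(C)$, conditioned on each edge. ∎

The *cost* of an edge set is its largest possible contribution to $\sum_{C\in\mathcal C}q(C)$, over all clusterings $\mathcal C$. Cost is subadditive. The clustering $\{V\}$ shows that a set of cost $x$ has at most $xM/2$ edges. So when it is deleted, the vertices that lose at least a tenth of their degree have $\pi$-measure at most $10x$.

## 3 The Approximation Algorithm

The algorithm samples a $t$ fraction of a fractional clustering, which earns about $t\cdot\mathrm{Opt}$. Each sampled cluster loses about a $t$ fraction of its vertices to the others. We arrange for the first-order effect of this loss to cancel. The total damage is then $O(t^3)$, and we can afford $t\approx\sqrt{\mathrm{Opt}}$.

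The cancellation requires vertices of comparable influence. We first show that a graph with small optimum has essentially at most two degree scales. If there are two, the low-degree vertices turn out to be nearly interchangeable, so lost ones can be replaced.

### 3.1 Reducing to Two Degree Scales

**Lemma 3.** *In polynomial time we can compute a number $\xi\ge0$, a clustering of value at least $\xi/2$, a set $X$ of vertices called heads, and a subgraph $G_2$, such that:*

1. *$\mathrm{Opt}\le31+8\xi$, and the edges missing from $G_2$ have cost $O(\xi)$.*
2. *Every edge of $G_2$ has an endpoint of largest degree in $X$. In $G_2$, $q(C)\le32\pi(C)$ for all $C$.*
3. *Every head $u$ has $\omega_u^2>1/8$. It has fewer than $8\omega_u^2=8\pi_ud_u$ neighbors $v$ in $G_2$ with $\omega_u\omega_v<1/64$.*
4. *For every head $u$, its window $\{v:1/64\le\omega_u\omega_v\le8\}$ has $\pi$-measure at least $1/256$.*

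*Proof.* Process the vertices in order of nondecreasing degree. At the turn of $u$, let $N_u$ be the list of its earlier neighbors that are still unused. Let $L_u$ be the longest prefix of $N_u$ with $d(L_u)\le d_u$. If $|L_u|/d_u\ge8\pi_u$, select the star $\{u\}\cup L_u$, call $u$ its *center*, and mark its vertices as used.

Let $\xi$ be the sum of $|L_u|/d_u$ over all centers. A selected star has $q\ge|L_u|/d_u$ and measure at most $2\pi_u\le|L_u|/(4d_u)$. Lemma 1 therefore gives a clustering of value at least $\xi/2$.

For every $u$, the edges between $u$ and $N_u$ have cost at most $4|L_u|/d_u$. Indeed, suppose that the cluster of $u$ meets $N_u$ in $S\neq\emptyset$. These edges then contribute at most $2|S|/(d_u+d(S))$, and the bound is clear if $|S|\le|L_u|$. Otherwise the average degree in $S$ exceeds $d_u/(|L_u|+1)$, and the bound follows from $|L_u|\ge1$.

Let $G_1$ consist of the edges between $u$ and $N_u$, over all non-centers $u$. By the last paragraph, $q(C)\le32\pi(C)$ in $G_1$. The edges between centers $u$ and their lists $N_u$ cost at most $4\xi$.

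Any other edge outside $G_1$ joins a vertex $v$ of a selected star, with center $u$, to a vertex later than $u$. For a fixed $v$ these edges cost at most $2/d_u$, so altogether they cost at most $4\xi$. Hence $\mathrm{Opt}+1\le32+8\xi$.

Let $X$ be the set of non-centers $u$ with $N_u\ne\emptyset$ that have at least $d_u/2$ neighbors in $G_1$. Let $G_2$ consist of the edges between $u$ and $N_u$ for $u\in X$. The vertices that lost over half their degree in $G_1$ have measure $O(\xi)$, so this further deletion costs $O(\xi)$. This proves items 1 and 2.

A head has $1\le|L_u|<8\omega_u^2$. Its neighbors in $G_1$ with $\omega_u\omega_v<1/64$ have smaller degree than $u$, so they lie in $N_u$. Any $\lceil8\omega_u^2\rceil\le16\omega_u^2$ of them would have total $\omega$-weight below $\omega_u$, forcing $|L_u|\ge8\omega_u^2$. This proves item 3, even in $G_1$.

If such a neighbor exists, then $\pi_u\le\omega_u\omega_v<1/64$, so there are fewer than $d_u/8$ of them. Also, fewer than $d_u/8$ vertices have degree above $8M/d_u$. Thus at least $d_u/4$ neighbors of $u$ lie in its window. Each has measure at least $1/(64d_u)$, which proves item 4. ∎

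Until the proof of Theorem 1, assume that we are given $\nu\in(0,1]$ with
$$\nu\le\mathrm{Opt}\le128\nu,\qquad \xi\le\epsilon\nu. \tag{1}$$
Here $\epsilon$ is a sufficiently small absolute constant. Implied constants do not depend on it.

Let $\Delta$ be the largest degree of a head, and put $W=\Delta/\sqrt M$. Call $v$ *thin* if $\omega_v<1/(64W)$. Heads are not thin. If $G_2[C]$ has no isolated vertices, then
$$|C|\le72\,W\omega(C)=72\,\Delta\pi(C). \tag{2}$$
Indeed, $C$ has at most $64W\omega(C)$ non-thin vertices. Each thin vertex is adjacent to a head $u\in C$, and $u$ has at most $8W\omega_u$ thin neighbors.

**Lemma 4.** *There is an absolute constant $W_0$ with the following property. If $W>W_0$, we can compute either a clustering of value at least $1/2$, or a subgraph $G^\circ$ obtained from $G_2$ by deleting edges of cost $O(\xi)$. In the latter case, let $Y$ be the set of non-heads that are not isolated in $G^\circ$. Then for all $u\in X$ and $v\in Y$,*
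$$d_u=\Theta(\Delta),\quad |X|=\Theta(M/\Delta),\quad |X|\le d_u/10,\quad d_v\le2|X|,\quad \pi(X),\pi(Y)\ge1/3 .$$

The proof is in Appendix A. We call the second outcome the *unbalanced case*. In it, $Y$ is independent in $G^\circ$ and $\pi_v=O(1/\Delta)$ for $v\in Y$. In the *balanced case* $W\le W_0$, we put $G^\circ=G_2$.

For the rest of Section 3, adjacency and $a,q,g$ refer to $G^\circ$ unless stated otherwise. Note that $a(V,V)\ge1-O(\xi)$.

### 3.2 The Unbalanced Case

For $H\subseteq X$ and $L\subseteq Y$, let $\delta(H,L)$ be the number of non-adjacent pairs in $H\times L$, divided by $M$. We show that such pairs can be turned into normalized modularity.

Let $p_u=\pi_u/\pi(X)$ and $r_v=\pi_v/\pi(Y)$. On $X\times Y$ define $K(u,v)=a(u,v)/(\pi_u\pi_v)$. Under $p\otimes r$, its row and column means are
$$\kappa_u=\frac{a(u,Y)}{\pi_u\pi(Y)}\le3,\qquad \kappa_v=\frac{a(X,v)}{\pi_v\pi(X)}\le3,$$
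and its overall mean is $\kappa\le1/\pi(X)$. Put
$$R(u,v)=K(u,v)-\kappa_u-\kappa_v+\kappa,\qquad \|R\|=\sum_{u,v}p_ur_v|R(u,v)|.$$
Let $Y_0$ be the set of non-thin vertices of $Y$. Then
$$\delta(X,Y_0)=O(\|R\|+\xi),\qquad \delta(X,S)=O(|S|/\Delta)\quad\text{for all } S\subseteq Y. \tag{3}$$

The second bound follows from $|X|=O(M/\Delta)$. For the first, let $u,v$ be non-adjacent, and suppose that each has lost at most a tenth of its degree. Then $\kappa_u\ge0.8$ and $\kappa_v-\kappa\ge-0.3$, so $|R(u,v)|\ge1/2$. The other non-adjacent pairs have total $p\otimes r$-measure $O(\xi)$. Finally, every pair in $X\times Y_0$ has measure $\Omega(1/M)$.

**Lemma 5.** *Let $H_1,\dots,H_k$ partition $X$, and let $\ell=a(X,X)-\sum_i a(H_i,H_i)/p(H_i)$. We can efficiently sample a clustering of expected value at least*
$$\Omega(\Phi)-\ell-O(k/\Delta+\xi)$$
*for either of the following choices of $\Phi$:*

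*(a) $\Phi=\sum_{i,v}r_v\big|\sum_{u\in H_i}p_uR(u,v)\big|$;*

*(b) $\Phi=|S|/\Delta$, where $S\subseteq Y$ is a set of thin vertices, each having a neighbor that forms a singleton part.*

*Proof.* Write $p_i=p(H_i)$, and let $\bar R(i,v)$ be the $p$-average of $R(\cdot,v)$ over $H_i$. Take a nonnegative matrix $\eta(i,v)$ with row sums $\eta_i\le p_i/2$, column sums $\eta_v\le r_v/2$ and total sum $|\eta|$. Then
$$\sigma(i,v)=p_ir_v+\eta(i,v)-\eta_ir_v-p_i\eta_v+|\eta|p_ir_v$$
is nonnegative, with marginals $(p_i)$ and $(r_v)$. Independently add each $v\in Y$ to one part, choosing $H_i$ with probability $\sigma(i,v)/r_v$. Call the resulting clusters $C_i$. Any remaining vertices form one more cluster.

Let $A_i=\mathbb E\,a(C_i,C_i)$ and $y=\max_{v\in Y}\pi_v=O(1/\Delta)$. We have $\mathbb E\,\pi(C_i)\le p_i$, and conditioning on an edge adds at most $y$. Lemmas 2 and 3 give $A_i/(p_i+y)\le\mathbb E\,q(C_i)\le32p_i$. Hence $\mathbb E\,q(C_i)\ge A_i/p_i-32y$.

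Expanding $\sigma$ gives
$$\sum_i\frac{A_i}{p_i}=a(X,X)-\ell+2a(X,Y)+2\pi(X)\pi(Y)\sum_{i,v}\eta(i,v)\bar R(i,v).$$
Since $a(X,X)+2a(X,Y)\ge1-O(\xi)$, it remains to make the last sum at least $\Phi/4$.

For (a), take $\eta(i,v)=p_ir_v/2$ where $\bar R(i,v)>0$, and zero elsewhere. As $\bar R$ has mean zero, the sum equals $\Phi/4$.

For (b), choose for each $v\in S$ one neighboring part $H_i=\{u\}$ and set $\eta(i,v)=r_v/2$. By Lemma 3, the thin neighbors of $u$ have measure at most $\pi_u/8$, so the row sums are admissible. On the chosen pairs $K>64$, and thus $R\ge K/2$. Each $v$ therefore contributes at least $\pi_vK(u,v)/4=1/(4d_u)\ge1/(4\Delta)$. ∎

When the two scales are far apart, this already gives a constant approximation.

**Lemma 6.** *If $W^2>1/(\epsilon\nu)$, we can find a clustering of expected value $\Omega(\nu)$.*

*Proof.* Edges $uu'$ inside $X$ satisfy $1/M=O(W^{-2})\pi_u\pi_{u'}$, so they cost $O(W^{-2})$.

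Consider a cluster $C$ with $H=C\cap X$ and $L=C\cap Y$ both nonempty. Put $z=(|H||Y|+|L||X|)/M$. Then $z\le\pi(C)+\delta(H,Y)+\delta(X,L)$. Using $2a(H,L)\le32\pi(C)^2$ and $a(H,L)\le|H||L|/M$, we get
$$\frac{2a(H,L)}{\pi(C)}\le\frac{2a(H,L)}{z}+32\,(z-\pi(C))_+\le\frac12\Big(\frac{|H|}{|X|}+\frac{|L|}{|Y|}\Big)+32\big(\delta(H,Y)+\delta(X,L)\big).$$
Summing over an optimal clustering gives $\nu\le64\,\delta(X,Y)+O(\epsilon\nu)$, so $\delta(X,Y)=\Omega(\nu)$.

By (3), either $\|R\|$ or $|Y\setminus Y_0|/\Delta$ is $\Omega(\nu)$. Apply both parts of Lemma 5 to the partition into singletons. For this partition, $\ell$ and $k/\Delta$ are $O(W^{-2})=O(\epsilon\nu)$. ∎

From now on assume $W^2\le1/(\epsilon\nu)$, which also holds in the balanced case. We write $o(1)$ for quantities bounded by $\mathrm{poly}(1/(\epsilon\nu))\,M^{-1/4}$. We may assume that they are negligible compared with $\epsilon\nu^{3/2}$. Otherwise $M\le\mathrm{poly}(1/\mu)$, and we solve the instance by exhaustive search.

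**Lemma 7.** *In the unbalanced case we can compute $Y'\subseteq Y$ such that $|Y'|=\Omega(\Delta)$, $\delta(X,Y')=O(\sqrt\nu)$, and every head has $O(1)$ neighbors in $Y\setminus Y'$.*

*Proof.* Let $L_0$ be a large absolute constant, and start with $S=\emptyset$. While some head has at least $L_0$ thin neighbors outside $S$, mark it and add those neighbors to $S$. Put $Y'=Y_0\cup S$. The last claim holds by construction. The thin vertices of $Y$ have measure at most $1/8$, so $\pi(Y_0)\ge1/5$ and $|Y'|=\Omega(\Delta)$.

Apply Lemma 5(b), with the marked heads as singletons and all other heads in one part. Here $k\le|S|/L_0+1$ and $\ell\le2k|X|/M=O(k/\Delta)$. For large $L_0$ we get $\mathrm{Opt}\ge\Omega(|S|/\Delta)-O(\xi)-o(1)$. By (1) and (3), $\delta(X,S)=O(\nu)$.

It remains to show that $\|R\|=O(\sqrt\nu)$. Let $k=\lceil\nu|X|\rceil$. As $M$ is large, $2\le k\le2\nu|X|$. Assign each head independently and uniformly to one of $k$ parts, and ignore empty parts. Lemma 2 gives
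$$\mathbb E\sum_i\frac{a(H_i,H_i)}{p(H_i)}\ge\frac{a(X,X)}{1+2k\max_up_u}.$$
Thus $\mathbb E\,\ell\le O(\nu)$. Also $k/\Delta=O(\nu)$.

Fix $i$ and $v$, and put $c_u=p_uR(u,v)$. The difference of two independent copies of $\sum_{u\in H_i}c_u$ has the form $\sum_{u\in J}\pm c_u$. Here the signs are independent and uniform, and $J$ contains each $u$ independently with probability between $1/k$ and $2/k$. Khintchine's inequality, Cauchy–Schwarz and Jensen's inequality give
$$2\,\mathbb E\Big|\sum_{u\in H_i}c_u\Big|\ge\mathbb E\Big(\frac12\sum_{u\in J}c_u^2\Big)^{1/2}\ge\mathbb E\sum_{u\in J}\frac{|c_u|}{\sqrt{2|J|}}\ge\frac{\sum_u|c_u|}{k\sqrt{2(1+2|X|/k)}}.$$
So $\mathbb E\,\Phi=\Omega(\sqrt\nu\,\|R\|)$ in Lemma 5(a). That lemma yields $128\nu\ge\Omega(\sqrt\nu\,\|R\|)-O(\nu)$, as required. ∎

In the balanced case we put $Y'=\emptyset$, and all terms involving $\delta$ below are zero.

### 3.3 Rounding a Fractional Clustering

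Let $V^\circ$ be the set of non-isolated vertices of $G^\circ$, and let $s=\lceil W^2/(\epsilon\nu)\rceil$. A *column* is a set $C\subseteq V^\circ$ with $1\le|C|\le s$ that either is a singleton or induces a subgraph without isolated vertices. We solve the linear program
$$\max\sum_Cx_C\,g(C)\quad\text{subject to}\quad x\ge0,\qquad\sum_{C\ni v}x_C=1\quad(v\in V^\circ).$$

**Lemma 8.** *The value of this program is at least $\nu/2$.*

*Proof.* Restrict an optimal clustering to $V^\circ$, and split off as singletons the vertices isolated within their clusters. The sum of $q$ is at least $1+\nu-O(\xi)$.

Replace each cluster $C$ with $|C|>s$ by the uniform distribution on its $s$-subsets, with total weight $1/\rho$, where $\rho=s/|C|$. An edge lies in the subset with probability at least $\rho^2(1-1/s)$. Conditioned on this, the expected measure of the subset is at most $\rho\pi(C)+2\Delta/M$. By (2), this is at most $\rho\pi(C)(1+144W^2/s)$.

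By Lemma 2, the sum of $q$ shrinks by a factor no worse than $1-O(\epsilon\nu)$. Split off isolated vertices once more to obtain columns, and note that $\sum_Cx_C\pi(C)\le1$. ∎

The *core* of a column is $C^*=C\setminus Y'$, except that a singleton is its own core. Every non-singleton column satisfies
$$|C^*|\,\Delta/M=O(\pi(C)). \tag{4}$$
In the balanced case this follows from (2). In the unbalanced case, Lemma 7 gives $|C^*|=O(|C\cap X|)$, and heads have measure $\Theta(\Delta/M)$.

Set $t=\epsilon\sqrt\nu$. Let $\theta_C=2t$ if $2t|C^*|\ge1$, and $\theta_C=0$ otherwise. The rounding has four steps.

1. **Draw** each column independently with probability $tx_C$. For a drawn column $C$, let $Z_C$ be the set of its vertices that lie in other drawn columns.

2. **Accept.** Call a drawn column *eligible* if $|Z_C\cap C^*|\le2t|C^*|$. Given that $C$ is drawn, this has probability $e_C\ge1/2$ by Markov's inequality. Accept each eligible column independently with probability $1/(4e_C(1-\theta_C))$. Thus $C$ is accepted with probability exactly $tx_C/(4(1-\theta_C))$. Conditioned on acceptance, $z_v=\Pr[v\in Z_C]\le2t$ for every $v\in C$.

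3. **Trim** each accepted column by removing a set $D_C$. If $\theta_C=0$, then $Z_C\cap C^*=\emptyset$, and we remove nothing. Otherwise remove $Z_C\cap C^*$. Also remove, independently, each other $v\in C^*$ with probability $(2t-z_v)/(1-z_v)$, and each $v\in C\setminus C^*$ with probability $2t$. Conditioned on acceptance, every vertex of $C$ lies in $D_C$ with probability exactly $\theta_C$.

4. **Replace.** The surviving vertices of $Z_C$ lie in $Y'$. Replace them, in all accepted columns, by distinct uniformly random vertices of $Y'$ that belong to no drawn column. Let $F_C$ be the set of new vertices of $C$, and let $C'$ be the resulting cluster.

The sets $C'$ are disjoint. We output them together with the complement of their union $U$. The numbers $e_C$ and $z_v$ are computed by adding the other columns one at a time, while maintaining the distribution of $Z_C$ over the subsets of $C$.

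Call the draw *good* if
$$\sum_{C\text{ drawn}}\pi(C)\le2t\qquad\text{and}\qquad\sum_{C\text{ drawn}}|C\cap Y'|\le2t|Y'|.$$
The two sums have means at most $t$ and $t|Y'|$, and variances at most $ts\Delta/M$ and $ts|Y'|$. By Chebyshev's inequality, a draw is bad with probability at most $\mathrm{poly}(1/(\epsilon\nu))M^{-1/2}$.

After a good draw, at least $|Y'|/2$ vertices are available in step 4, which is enough, and $\pi(U)=O(t)$. After a bad draw we output $\{V\}$. For the analysis, we then put $F_C=\emptyset$ and $C'=C\setminus D_C$.

**Lemma 9.** *Conditioned on the acceptance of $C$,*
$$\mathbb E\,g(C')\ge(1-\theta_C)g(C)-O(t^2+t\xi)\,\pi(C)-O(t)\big(\delta(C\cap X,Y')+\delta(X,C\cap Y')\big),$$
*and the symmetric difference of $C$ and $C'$ has expected measure $O(t\pi(C))$.*

*Proof.* An accepted singleton is unchanged, so let $|C|\ge2$. We drop the subscript $C$. By (2), $\mathbb E|Z|\le2t|C|=O(t\Delta\pi(C))$. Since $|Y'|=\Omega(\Delta)$ whenever $Y'\ne\emptyset$,
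$$\Pr[v\in F]=O(t\pi(C))\quad\text{for every }v\in Y'. \tag{5}$$
The symmetric difference lies in $D\cup Z\cup F$, so the second claim follows.

*Replacement.* A replaced vertex has neighbors only in $X$, with at most one edge to each. Hence step 4 decreases $a(\cdot,\cdot)$ of the cluster by at most $\beta=2\delta(C\cap X,F)$.

Write $d^\circ$ for degrees in $G^\circ$. If $v'$ replaces $v$, then $d_{v'}-d_v\le(d_{v'}-d^\circ_{v'})+(|X|-d_v^\circ)$. So step 4 increases the measure by at most
$$\gamma=\delta(X,Z\cap Y')+\sum_{v'\in F}(d_{v'}-d^\circ_{v'})/M .$$
By (5),
$$\mathbb E\,\beta/\pi(C)=O(t)\,\delta(C\cap X,Y'),\qquad \mathbb E\,\gamma\le2t\,\delta(X,C\cap Y')+O(t\xi\pi(C)).$$

Put $A=a(C,C)-2a(C,D)$ and $\zeta=\pi(D)/\pi(C)$. Then $a(C',C')\ge(A-\beta)_+$ and $\pi(C')\le(1-\zeta)\pi(C)+\gamma$. Using $1/(1-y)\ge1+y$ for $y<1$, and $A\le32\pi(C)^2$, we obtain
$$g(C')\ge\frac{A(1+\zeta)}{\pi(C)}-(1-\zeta)\pi(C)-\frac{2\beta}{\pi(C)}-33\gamma. \tag{6}$$
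This also holds when $C'=\emptyset$, since then $A\le0$.

*Trimming.* Every vertex of $C$ lies in $D$ with probability $\theta$. The first two terms of (6) therefore have expectation exactly
$$(1-\theta)g(C)-2\,\mathbb E[\zeta\,a(C,D)]/\pi(C).$$
Define the influence of $v\in C$ as $\iota_v=\pi_v+a(v,C)/\pi(C)$. Then $\zeta\,a(C,D)\le\iota(D)^2$, so it suffices to show that $\mathbb E\,\iota(D)^2=O(t^2\pi(C)^2)$.

This is trivial if $\theta=0$, so suppose that $2t|C^*|\ge1$. We have $\iota(C)\le33\pi(C)$, and (2) gives $\iota_v\le73\Delta/M$. By (4) and eligibility, both $\max_v\iota_v$ and $\iota(Z\cap C^*)$ are $O(t\pi(C))$.

Given $Z$, the remaining removals are independent, each with probability at most $2t$. The second moment of their total influence is at most
$$4t^2\iota(C)^2+2t\,\iota(C)\max_v\iota_v=O(t^2\pi(C)^2).\qquad∎$$

Next we show that the remainder loses little, because the accepted columns cover the graph almost uniformly.

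**Lemma 10.** *With $g$ evaluated in $G$, $\;\mathbb E[\mathbf 1_{\rm good}\,g(V\setminus U)]\ge-O(t^3+t^2\xi)-o(1)$.*

*Proof.* Let $a'$ count the edges of $G^\circ$ with $\omega_u\omega_v\ge1/64$. By Lemma 3 this omits at most $8\Delta$ edges, so $a'(V,V)\ge1-O(\xi)-o(1)$.

Consider the bilinear form $b(y,y')=a'(y,y')-\pi(y)\pi(y')$ on $\mathbb R^V$, and the norm $\|y\|=\sum_v\pi_v|y_v|$. Then $|b(y,y')|\le64\|y\|\,\|y'\|$. After a good draw $\pi(U)\le1/2$. So by Lemma 1, it suffices to bound the expected negative part of $b(\mathbf 1_U,\mathbf 1_U)$ over good draws.

Let $w=\sum_{C\text{ accepted}}\mathbf 1_C$ and $\bar w=\mathbb E\,w$. On $V^\circ$ we have $t/4\le\bar w_v\le t/4+O(t^2)$, and elsewhere $\bar w_v=0$. Hence
$$b(\bar w,\bar w)\ge-O(t^3+t^2\xi)-o(1).$$

After a good draw, $\|w\|$ and $\|\mathbf 1_U\|$ are $O(t)$. By Lemma 9, $\mathbb E[\mathbf 1_{\rm good}\|w-\mathbf 1_U\|]=O(t^2)$. Therefore
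$$\mathbb E\big[\mathbf 1_{\rm good}\,|b(\mathbf 1_U,\mathbf 1_U)-b(w,w)|\big]=O(t^3).$$

It remains to show that $\mathbb E|b(w,w)-b(\bar w,\bar w)|=o(1)$. This difference equals $\sum_v\pi_v(w_v+\bar w_v)\Psi_v$, where $\Psi_v=b(w-\bar w,\mathbf 1_v)/\pi_v$. We have $\mathbb E\,w_v^2=O(1)$ and $\mathbb E\,\Psi_v=0$. By Cauchy–Schwarz, it suffices to bound $\mathrm{Var}\,\Psi_v$.

We use the Efron–Stein inequality: the variance of a function of independent inputs is at most half the sum of the expected squared changes caused by resampling one input. There is one input per column $C$, consisting of its coins in steps 1 and 2.

Resampling this input has an effect only if $C$ is drawn in one of the two copies, which has probability at most $2tx_C$. It affects only the acceptance of $C$ and of the other drawn columns that meet $C$. The number of the latter is independent of the coins of $C$ and has second moment $O(s^2)$. Each affected column changes $\Psi_v$ by at most $64s\Delta/M$. Since $\sum_Cx_C\le|V^\circ|\le72\Delta$,
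$$\mathrm{Var}\,\Psi_v=O(s^4\Delta^3/M^2)=O(s^4W^3/\sqrt M).\qquad∎$$

We can now combine the pieces.

*Proof of Theorem 1.* Run the procedures above for every $\nu\in\{\mu,2\mu,4\mu,\dots\}\cap(0,1]$. Return the best clustering found, counting $\{V\}$ as a candidate. The linear program is solved only when $s\le\lceil(\epsilon\mu)^{-2}\rceil$, which gives the running time.

If $\mathrm{Opt}\ge64$, Lemma 3 yields value $\Omega(\mathrm{Opt})$. Otherwise some guess satisfies $\nu\le\mathrm{Opt}\le128\nu$. If $\xi>\epsilon\nu$, Lemma 3 yields $\Omega(\nu)$. So do the first outcome of Lemma 4 and the case covered by Lemma 6.

In the remaining case, sum Lemma 9 against the acceptance probabilities $tx_C/(4(1-\theta_C))$. The constraints of the program, together with Lemmas 7 and 8, give
$$\mathbb E\sum_{C\text{ accepted}}g(C')\ge\frac{t\nu}8-O\big(t^3+t^2\xi+t^2\sqrt\nu\big).$$
After a bad draw, the sum is at most $32\sum_{C\text{ drawn}}\pi(C)$. By Cauchy–Schwarz, bad draws contribute at most $o(1)$. Adding Lemma 10, the output has expected value at least
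$$\big(\epsilon/8-O(\epsilon^2)\big)\nu^{3/2}-o(1).$$
For small $\epsilon$, this is at least an absolute constant times $\nu^{3/2}$. ∎

## 4 Hardness of Approximation

Let $\bar\alpha(\Gamma)$ be the independence number of a graph $\Gamma$, divided by its number of vertices. In the hardness proofs $d$ is a constant, and $o(1)$ tends to zero as the graph grows. Taking disjoint copies makes any instance as large as needed.

**Theorem 4 ([BK22], building on [AKS11]).** *For every sufficiently large constant $d$, it is NP-hard under randomized reductions to distinguish $\bar\alpha(\Gamma)=\Omega(1/\log d)$ from $\bar\alpha(\Gamma)=O(\log d/d)$ in graphs of maximum degree at most $d$.*

The following variant of the girth reduction in [GL15] is proved in Appendix A.

**Lemma 11.** *Given $\Gamma_0$ of maximum degree at most $d$, a randomized polynomial-time algorithm constructs $\Gamma$ of maximum degree at most $d$ and girth at least $d^3$. With probability $1-o(1)$,*
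$$\bar\alpha(\Gamma_0)-o(1)\le\bar\alpha(\Gamma)\le O(\log d)\,\bar\alpha(\Gamma_0).$$

Let $\Gamma$ be such a graph, with $N$ vertices. For each vertex $v$, take a cycle $C_v$ of length $d$. For each edge $uv$, identify a vertex of $C_u$ with a vertex of $C_v$, using no vertex twice. The resulting graph $F$ is simple and has maximum degree at most $4$. It has $h$ vertices, where $dN/2\le h\le dN$.

Two cycles $C_u,C_v$ are disjoint exactly when $u,v$ are non-adjacent. Any other cycle of $F$ traces a nontrivial closed trail in $\Gamma$, so it has length at least $d^3$.

Obtain $G$ from $F$ by adding a clique on $2h$ vertices, joined to every vertex of $F$. Then $n=3h$, and the minimum degree is at least $2h$.

**Lemma 12.** *The graph $G$ satisfies*
$$\frac{\bar\alpha(\Gamma)}{48d^2}-o(1)\le\mathrm{Opt}\le\frac{4\bar\alpha(\Gamma)}{d^2}+\frac2{d^3}+o(1).$$

*Proof.* Treat the degrees as exactly $3h$ in the clique and $2h$ in $F$. This changes each $q(C)$ by a factor $1+O(1/h)$. Since $q(C)\le|C|/(2h)$, the value of every clustering changes by $o(1)$.

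Consider a cluster with $k$ clique vertices, $i$ vertices of $F$ and $e$ edges of $F$. Its value is now
$$g=\frac{k(k-1)+2ki+2e}{h(3k+2i)}-\frac{3k+2i}{8h}=\frac{2(e-i+1)-(k-2i+4)^2/8}{h(3k+2i)}. \tag{7}$$
This is negative when $i=0$. It is nonpositive when the $i$ vertices induce a forest in $F$.

*Upper bound.* At most $h/d^3$ clusters have $i\ge d^3$. Each has $e\le2i$, and hence $g\le2/h$.

Now consider a cluster with $1\le i<d^3$ that contains exactly $j$ of the cycles $C_v$. It contains no other cycle of $F$, so $e-i+1\le j$. Also $i\ge jd/2$. Thus $g\le0$ if $j=0$, and $g\le2/(dh)$ otherwise. At most $\bar\alpha(\Gamma)N$ clusters have $j\ge1$. Summing gives the bound.

*Lower bound.* Take an independent set $J$ of size $\lfloor\bar\alpha(\Gamma)N/8\rfloor\le h/(4d)$. For each $v\in J$, form a cluster from $C_v$ and $2d-4$ clique vertices. By (7), it has value at least $1/(4dh)$.

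Put all other vertices in one cluster. For this cluster, $k-2i=4|J|$ and $3k+2i\ge6h$. The last numerator in (7) equals $2e-k-(k-2i)^2/8$, so the value of this cluster is at least
$$-\frac1{3h}-\frac{|J|^2}{3h^2}\ge-\frac{|J|}{12dh}-o(1).$$
The total is at least $|J|/(6dh)-o(1)$. ∎

*Proof of Theorem 2.* By Theorem 4 and Lemmas 11 and 12, it is hard to distinguish $\mathrm{Opt}\ge c'/(d^2\log d)$ from $\mathrm{Opt}=O(\log^2d/d^3)$, where $c'>0$ is absolute. Take the largest $d$ with $c'/(d^2\log d)\ge\mu$. The second threshold is then $O(\mu^{3/2}\log^{7/2}(1/\mu))$. ∎

## 5 Conclusion

We have shown that the best approximation ratio for normalized modularity on simple graphs with optimum at least $\mu$ is $\mu^{1/2+o(1)}$ as $\mu\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A factor of $\log^{7/2}(1/\mu)$ separates the two bounds, and our constants are far from practical. For weighted graphs we have proved only hardness, and we leave open whether value $\Omega(\mu^2)$ can always be reached.

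## A Omitted Proofs

*Proof of Lemma 4.* Let $B=2^{28}$. Sort the heads by decreasing $\omega$, and follow the list for as long as consecutive values have ratio at most $B$. Let $\tau$ be the last value reached.

We have $\tau\ge W/(512B)^{256}$. Otherwise we could pick $257$ heads whose consecutive ratios lie in $(512,512B]$. Their windows would be disjoint, contradicting item 4 of Lemma 3. Take $W_0$ large enough that $\tau\ge B$.

Suppose first that some head has $\omega_u<\tau$, and hence $\omega_u<\tau/B$. Call such heads *low* and the others *high*. Let $S$ consist of the high heads and all vertices with $\omega_v\le\sqrt B/\tau$. It contains the window of every high head. It contains no low head, since heads have $\omega_u^2>1/8$. The $\omega$-values in the window of a low head lie in $[B/(64\tau),8\sqrt8]$, so that window avoids $S$. Thus $\pi(S)\pi(V\setminus S)\ge2^{-9}$.

Consider an edge $uv$ of $G_2$ that crosses this cut, where $u$ is a head and $d_v\le d_u$.

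- If $u$ is high, then $\omega_u\omega_v>\sqrt B$, that is, $1/M<\pi_u\pi_v/\sqrt B$. These edges contribute at most $1/\sqrt B$ to $a(S,V\setminus S)$.
- If $u$ is low, then $\pi_u\le\omega_u\omega_v<1/\sqrt B$. By item 3 of Lemma 3, there are at most $8d_u/\sqrt B$ such edges at $u$. Together they contribute at most $8/\sqrt B$.

So in $G$ we have $a(S,V\setminus S)\le9\cdot2^{-14}+O(\xi)\le2^{-10}$, and
$$\mathrm{NMod}(\{S,V\setminus S\})=1-\frac{a(S,V\setminus S)}{\pi(S)\pi(V\setminus S)}\ge\frac12 .$$

Now suppose that all heads are high, so that they have degree $\Theta(\Delta)$. They cover all edges of $G_2$, which gives $\pi(X)\ge1/3$ and $|X|=\Theta(M/\Delta)=\Theta(\Delta/W^2)$. For large $W_0$, we get $|X|\le d_u/10$ for every head $u$, and $|X|^2/M\le1/10$.

A non-head with $d_v>2|X|$ has lost over half its degree in $G_2$, so such vertices have total measure $O(\xi)$. Delete their edges to obtain $G^\circ$. Each deleted edge has $d_ud_v=\Omega(M)$, that is, $1/M=O(\pi_u\pi_v)$. The deletion therefore costs $O(\xi)$. Finally, in $G^\circ$,
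$$\pi(Y)\ge a(X,Y)\ge\big(1-O(\xi)-1/10\big)/2\ge1/3.\qquad∎$$

*Proof of Lemma 11.* Let $\Gamma_0$ have $n_0$ vertices and independence number $\alpha_0\ge n_0/(d+1)$. Replace each vertex by $L=n_0$ copies. Replace each edge by an independent uniformly random perfect matching between the copies of its endpoints. Independent sets lift, so $\bar\alpha$ does not decrease.

Fix a set of $\sigma=\lceil L\alpha_0(5+2\ln(d+1))\rceil$ vertices, containing $x_vL$ copies of each $v$. It is independent with probability at most
$$\prod_{uv}(1-x_u)^{x_vL}\le\exp\Big(-L\sum_{uv}x_ux_v\Big),$$
where $uv$ ranges over the edges of $\Gamma_0$. The Motzkin–Straus inequality [MS65] states that $\sum_vx_v^2+2\sum_{uv}x_ux_v\ge(\sum_vx_v)^2/\alpha_0$ for $x\ge0$. Since $x_v\le1$, the probability is at most $\exp(-\sigma(2+\ln(d+1)))$.

There are at most $(eLn_0/\sigma)^\sigma\le(e(d+1))^\sigma$ such sets. So with probability at least $1-e^{-\sigma}$, none of them is independent.

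Exploring the ball of radius $d^3$ around a vertex exposes $O_d(1)$ edges. Each leads to a previously seen vertex with probability $O_d(1/L)$. By Markov's inequality, with probability $1-o(1)$ only an $o(1)$ fraction of the vertices lie on cycles shorter than $d^3$. Delete them to obtain $\Gamma$. ∎

*Proof of Theorem 3.* In a weighted graph, degrees and $a$ count total edge weight. Let $\Gamma$ be an instance of Theorem 4 with $N$ vertices, which we call centers. Join every two centers by an edge of weight $2d-1$. For each edge of $\Gamma$, add a new vertex joined to both endpoints by edges of weight $1$. Add pendant edges of weight $1$ until every center has exactly $d$ new neighbors.

A cluster without centers has $q=0$. A cluster with $j\ge1$ centers and $e$ edges of weight $1$ has
$$q\le\frac1{N-1}\left(j+\Big[\frac{2e}{(2d-1)j}-1\Big]\right).$$
The bracket is at most $1/(2d-1)$. It is positive only if the cluster contains some center together with all its $d$ new neighbors. Choosing one such center from each of these clusters gives an independent set of $\Gamma$. Hence $\mathrm{Opt}\le\bar\alpha(\Gamma)/(2d-1)+o(1)$.

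Conversely, cluster each center of a maximum independent set with its new neighbors. Put the other centers in one cluster and the remaining vertices in another. This attains the same bound up to $o(1)$.

Theorem 4 now gives a gap of $\Omega(1/(d\log d))$ versus $O(\log d/d^2)$. Choose the largest $d$ for which the first threshold is at least $\mu$. The second is then $O(\mu^2\log^3(1/\mu))$. ∎
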